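# The Minimal Loss of Noisy Feature Mixup: An Inverse-Square Law in the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Feature Mixup (NFM) asks a network to recover a mixed label from mixed hidden features that have been corrupted by additive and multiplicative noise. With freely chosen features, mixing alone costs nothing, and neither does noise alone. We determine what they cost together. For a layer of width $d$, the minimal excess loss is asymptotic to $C/d^2$, whereas averaging out the noise gives order $1/d$. The constant $C$ factors into a noise term, a quantization constant and the value of a max-cut type problem. Optimal features record the mixing weight in the points where their coordinates cross zero, and these points must follow an explicit Beta law. For an even number of balanced classes, the feature signs must form a simplex equiangular tight frame in the limit. We also find the order of the minimal square loss under norm and Lipschitz constraints. It contains the product of the two noise levels. It also shows that the rate $d^{-2}$ requires signed features and a head whose normalized Lipschitz constant is at least of order $\sqrt d$.

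## 1 Introduction

A basic way to understand a training objective is to find its minimum over a very expressive model and to describe the representations that attain it. For manifold mixup, which applies mixup [1] to hidden features, Verma et al. [2] showed that the minimum is zero. With $K$ classes, it is attained by an affine head on a layer of width $K-1$.

Noisy Feature Mixup, introduced by Lim, Erichson, Utrera, Xu and Mahoney [3], perturbs the mixed features with additive and multiplicative noise. A network can defeat the additive noise by enlarging its features. Scaling does nothing against the multiplicative noise, which hides the exact mixing weight $\lambda$. This raises a question specific to NFM: *how small can the loss be at a given width, and which features make it that small?*

One might store many copies of the label and average them, which gives a square loss of order $1/d$. A different arrangement does much better. Suppose that coordinate $l$ equals $1-l/d$ on one class and $-l/d$ on another. After mixing it equals $\lambda-l/d$. For every $\lambda$, some coordinates are then close to zero, where multiplicative noise barely acts. They locate $\lambda$ to within about $1/d$. We show that this mechanism is optimal, and we determine how best to use it for all pairs of examples at once.

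**Contributions.**

- We prove that $d^2$ times the minimal loss converges, and we identify the limit. This holds for the cross-entropy and square losses, all class proportions, every $Beta(\alpha,\alpha)$ mixing law and every positive level of Gaussian multiplicative noise (Theorem 1).
- We determine the limiting law of the zero crossings and the between-class sign correlations of every asymptotically optimal representation. For balanced classes, signs are forced to collapse within each class when $K$ is even, but not when $K$ is odd (Theorem 2).
- We give matching non-asymptotic bounds on the minimal square loss in terms of the width, both noise levels and the Lipschitz constant of the head (Theorem 3).

All proofs are in the Supplementary Material (**SM**).

**Notation.** We write $[n]=\{1,\dots,n\}$, $v^l$ for the $l$th component of $v$, and $\odot$ for the entrywise product. The Beta function is $\mathrm B$, and $\Pi_B$ is the projection onto an interval $B$. We set $\operatorname{sign}0=1$. The symbols $\lesssim$ and $\asymp$ hide positive constant factors.

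## 2 Related Work

**Mixup and noise injection.** The regularizing effect of mixup has been studied by expanding the loss of a fixed network [4, 5]. Lim et al. [3] extend this approach to NFM and obtain separate penalties proportional to $\sigma_{add}^2$ and $\sigma_{mult}^2$. We minimize the exact loss, so the network may adapt to the noise.

**Optimal features.** The closest result is the zero-loss theorem of [2], whose idealization of free features and a free head we adopt. Free features are also the standard model [6] for neural collapse, in which class features converge to a simplex equiangular tight frame (ETF) [7]. Fisher, Meng and Papyan [8] find optimal last-layer features for noiseless mixup, assuming an ETF classifier and treating each mixed example's feature as a separate variable. We know of no earlier determination of the minimal NFM loss as a function of the width.

**Quantization and population codes.** The cube-root density below is that of Panter and Dite [9], and our localization argument follows the pattern of Zador's theorem [10]. Precision that grows faster than the number of units is known in neural coding; see Kim, Fiete and Schwab [11]. Those codes use nonlinear tuning curves. Here every coordinate is affine in $\lambda$, and the same coordinates must serve all pairs of examples.

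**Tools.** We use the van Trees inequality [12] and Kahn's fractional form of the Frankl–Rödl–Pippenger theorem [13, 14]. Our Lemma 4 is an integral strengthening of the polarization inequality of Ambrus, Ball and Erdélyi [15].

## 3 The Minimal NFM Loss

Fix $n$ examples with one-hot labels $y_i$ from $K\ge2$ nonempty classes. We apply NFM at one hidden layer. The features $g_1,\dots,g_n\in\mathbb R^d$ are free, and the head $f$ is any measurable map from $\mathbb R^d$ to the probability simplex. Write $\sigma=\sigma_{mult}>0$ and $\tau=\sigma_{add}\ge0$. The empirical NFM loss is

$$
\mathcal L(g,f)=\frac1{n^2}\sum_{i,j}\mathbb E\,\ell\Big(\lambda y_i+(1-\lambda)y_j,\ f\big((1+\sigma\xi)\odot(\lambda g_i+(1-\lambda)g_j)+\tau\xi'\big)\Big),
$$

where $\lambda\sim Beta(\alpha,\alpha)$ and $\xi,\xi'\sim\mathcal N(0,I_d)$ are independent. We consider two losses. The first is $\ell(y,\hat y)=\mathrm{KL}(y\|\hat y)$, the cross-entropy in excess of the label entropy. The second is $\ell(y,\hat y)=\|y-\hat y\|_2^2$. Our object of study is

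$$\mathcal E_d=\inf_{g,f}\mathcal L(g,f).$$

If $g_i^l\ne g_j^l$, the $l$th mixed coordinate is $(g_i^l-g_j^l)(\lambda-t)$, where $t=g_j^l/(g_j^l-g_i^l)$. We call $t$ a *crossing* of the pair $(i,j)$ and write $T_{ij}$ for the multiset of its crossings. A crossing lies in $(0,1)$ exactly when $g_i^lg_j^l<0$. For $\tau=0$, the noisy coordinate is a fixed multiple of

$$Y_t=(\lambda-t)(1+\sigma\xi_t), \tag{1}$$

with an independent standard Gaussian $\xi_t$ for each element of the multiset.

## 4 Theory

Subsection 4.1 gives the asymptotics of $\mathcal E_d$, and Subsection 4.2 describes the features that attain them. Subsection 4.3 adds constraints on the feature norms and on the head.

### 4.1 The Inverse-Square Law

The limit has three factors.

*Noise.* Take $\lambda$ uniform on $[0,1]$. Let $V_m$ be the infimum of the mean squared error in estimating $\lambda$ from $m$ observations (1), over all real crossings and all estimators. Set

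$$c(\sigma)=\liminf_{m\to\infty}m^2V_m.$$

*Mixing.* Define $a$ and $A$ as follows.

| Loss | $a$ | $A$ |
|---|---|---|
| cross-entropy | $(\alpha+1)/3$ | $\mathrm B(a,a)^3/(2\,\mathrm B(\alpha,\alpha))$ |
| square | $(\alpha+2)/3$ | $2\,\mathrm B(a,a)^3/\mathrm B(\alpha,\alpha)$ |

*Labels.* For a law $\nu$ on $\{\pm1\}^n$, let $\kappa_{ij}(\nu)=\nu(s_i\ne s_j)$ and

$$\Gamma(\nu)=\frac1{n^2}\sum_{i,j:\,y_i\ne y_j}\kappa_{ij}(\nu)^{-2},\qquad \Gamma=\min_\nu\Gamma(\nu).$$

By strict convexity, all minimizers give the same values $\kappa^*_{ij}$ on pairs with $y_i\neq y_j$.

**Theorem 1.** *For all $\alpha,\sigma>0$ and $\tau\ge0$, and for either loss,*

$$\lim_{d\to\infty}d^2\,\mathcal E_d=c(\sigma)\,A\,\Gamma .$$

*The noise factor satisfies*

$$\frac{\sigma^2}{2\pi^2(1+4\sigma^2)}\le c(\sigma)<\infty,\qquad \lim_{\sigma\to0}\frac{c(\sigma)}{\sigma^2}=\frac1{2\pi^2}. \tag{2}$$

*If the classes have equal sizes, then $\Gamma=4(1-1/K)^3$ for even $K$ and $\Gamma=4K(K-1)/(K+1)^2$ for odd $K$.*

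For example, take cross-entropy, $\alpha=2$ and an even number of balanced classes. The limit is $12(1-1/K)^3c(\sigma)$, which for small noise is about $6\pi^{-2}(1-1/K)^3\sigma^2$. It stays bounded as $K$ grows, because one coordinate can supply a crossing to half of all pairs.

### 4.2 Geometry of Optimal Features

Call a sequence of networks $(g,f)$, indexed by $d$, *optimal* if $\mathcal L(g,f)/\mathcal E_d\to1$. Define the crossing measures and the sign correlations

$$\mu_{ij}^d=\frac1d\sum_{t\in T_{ij}\cap(0,1)}\delta_t,\qquad \Sigma^d_{ij}=\frac1d\langle\operatorname{sign}g_i,\operatorname{sign}g_j\rangle .$$

**Theorem 2.** *Along every optimal sequence, and for every pair with $y_i\ne y_j$,*

$$\mu^d_{ij}\to\kappa^*_{ij}\,Beta(a,a)\ \text{ weakly},\qquad \Sigma^d_{ij}\to1-2\kappa_{ij}^*.$$

*If the classes have equal sizes, the following also hold.*

1. *For even $K$, $\Sigma_{ij}^d$ tends to $-1/(K-1)$ between classes and to $1$ within classes.*
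2. *For odd $K$, $\Sigma^d_{ij}$ tends to $-1/K$ between classes. Some optimal sequence has $\limsup\Sigma^d_{ij}\le1-1/K$ for all $i\neq j$ in the same class.*

For even $K$, a simplex ETF therefore appears in the *signs* of the features, without weight decay or a linear head. The magnitudes have a different role: their ratios must spread the crossings according to $Beta(a,a)$. In particular, $\pm1$-valued features and repeated one-hot features, centered or not, are never optimal.

### 4.3 Bounded Features and Lipschitz Heads

Theorem 1 does not depend on $\tau$ because the features may be arbitrarily large. Let $\mathcal E_{d,\Lambda}$ be the infimum of $\mathcal L$ when $\|g_i\|_2\le\sqrt d$ for all $i$ and $f$ is $(\Lambda/\sqrt d)$-Lipschitz in the Euclidean norms. Let $\mathcal E^+_{d,\Lambda}$ be the same infimum over nonnegative features, such as the outputs of a ReLU.

**Theorem 3.** *Let $d\ge4K$, $24\sqrt K\le\Lambda\le\infty$, $0<\sigma\le1$ and $0\le\tau\le1$. For the square loss,*

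$$\mathcal E_{d,\Lambda}\asymp\frac{\sigma^2}{d^2}+\frac{\sigma^2}{d\Lambda^2}+\frac{\sigma\tau}{d}+\frac{\tau^2}{d},\qquad \mathcal E^+_{d,\Lambda}\asymp\frac{\sigma^2+\tau^2}{d}.$$

*The constants depend only on $\alpha$, $K$ and the class proportions. The lower bounds also hold for cross-entropy.*

The term $\sigma\tau/d$ shows that the two noises interact at the optimum, although they contribute separately in the fixed-network expansion of [3]. For bounded features, the inverse-square regime lasts up to widths of order $\sigma/\tau$.

The lower bounds with $\tau=0$ apply to features of any size, by rescaling and Lemma 1(a) in **SM**. Hence, at fixed $\sigma$, a loss of order $d^{-2}$ is impossible when NFM acts directly after a ReLU. Such a loss also forces

$$\operatorname{Lip}(f)\max_i\|g_i\|_2\gtrsim\sqrt d,$$

whereas this product is bounded for the affine solution of [2]. In this model, multiplicative noise rewards steep heads. With bounded features, additive noise limits the reward: increasing $\Lambda^2$ beyond order $1+\sigma/\tau$ gains only a constant factor.

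## 5 Conclusion

Mixing and multiplicative noise together turn representation learning into a quantization problem, in which zero crossings act as thresholds shared among pairs of examples. This determines the minimal NFM loss and the crossing and sign statistics of its minimizers.

The results concern global optima with free features at one layer, and they do not say whether gradient descent finds them. We have a closed form for $c(\sigma)$ only to leading order in $\sigma$. Our lower bounds use finite Fisher information, so other noise laws, such as the uniform law, may give different rates.

---

# Supplementary Material (SM)

**Organization.**

- Section A reduces NFM to scalar estimation.
- Section B proves the bounds (2) on the noise factor.
- Section C gives matching lower and upper bounds for one pair of examples.
- Section D builds features that serve all pairs at once.
- Section E completes the proofs of the three theorems.

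## A NFM as an Estimation Problem

Let $p$ be the density of $Beta(\alpha,\alpha)$. Let $\rho$ and $F$ be the density and distribution function of $Beta(a,a)$. The loss between two mixtures of the same two distinct labels is

$$D(\lambda,\hat\lambda)=\int_{\hat\lambda}^{\lambda}(\lambda-u)H(u)\,du,$$

where $H(u)=1/(u(1-u))$ for cross-entropy and $H=4$ for the square loss. In both cases,

$$\tfrac12\,pH=A\rho^3,\qquad D(\lambda,\hat\lambda)\le H(\hat\lambda)(\lambda-\hat\lambda)^2. \tag{3}$$

For cross-entropy, the inequality is $\mathrm{KL}\le\chi^2$. Let $R(T)$ be the infimum of $\mathbb E D(\lambda,\hat\lambda)$ over estimators based on $(Y_t)_{t\in T}$, with $\lambda\sim p$. By symmetry, $R(T_{ij})=R(T_{ji})$.

**Lemma 1.** *(a) Replacing $\tau$ by $0$ does not increase any of the infima above, and $\mathcal E_d$ does not depend on $\tau$.*

*(b) Every network satisfies*

$$\mathcal L(g,f)\ge\frac1{n^2}\sum_{y_i\ne y_j}R(T_{ij}). \tag{4}$$

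*Conversely, for any $g$ and $\epsilon>0$, appending $n$ coordinates, rescaling and choosing a head gives loss at most the right side of (4) plus $\epsilon$.*

*Proof.* (a) Replace $f$ by $z\mapsto\mathbb Ef(z+\tau\xi')$ and remove the additive noise. By convexity the loss does not increase, and neither does the Lipschitz constant.

Conversely, start from $\tau=0$. Mixing the output with the uniform distribution at weight $\epsilon$ costs $O(\epsilon)$ and makes the loss bounded and Lipschitz in the output. By $L^1$ approximation we may then take $f$ continuous. With additive noise, use features $bg$ and head $f(\cdot/b)$. As $b\to\infty$, dominated convergence recovers the loss at $\tau=0$.

(b) By the proof of (a), we may take $\tau=0$. Fix a pair with different labels. Coordinates with $g_i^l=g_j^l$ are independent of $\lambda$ and of the others, so they can be averaged out. The output can be moved to the segment $[y_i,y_j]$ without increasing the loss. For the square loss, project it. For cross-entropy, transfer the mass of all other classes to the class of $j$. This proves (4).

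For the converse, append the $i$th standard basis vector of $\mathbb R^n$ to $g_i$. The support of the new noisy coordinates is almost surely $\{i,j\}$. The head outputs the common label if $y_i=y_j$, and otherwise runs an estimator for $T_{ij}$. ∎

Each $Y_t$ has the wrong sign with probability $p_0=\mathbb P(\xi_t<-1/\sigma)<1/2$. Put $q=2\sqrt{p_0(1-p_0)}<1$.

**Lemma 2.** *Consider groups $1,\dots,N-1$ of $r$ crossings each. Let $\hat k\in\{0,\dots,N-1\}$ maximize the sum of $\operatorname{sign}Y_t$ over the first $\hat k$ groups. If $\lambda$ lies above the first $k$ groups and below the others, then*

$$\mathbb P(\hat k=k')\le q^{r|k-k'|}.$$

*If the assumption on group $k$ is dropped, the bound $q^{r(|k-k'|-1)}$ still holds.*

*Proof.* If $\hat k=k'$, at least half of the $r|k-k'|$ signs between the two indices are wrong. Apply Chernoff's bound. For the second claim, compare $k'$ with $k-1$ when $k'<k$. ∎

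The Fisher information of $Y_t$ about $\lambda$ is $J/(\lambda-t)^2$, where $J=\sigma^{-2}+2$. We need a form of the van Trees inequality that allows these poles.

**Lemma 3.** *Observe independent Gaussians whose means and variances are smooth functions of $\lambda$ on a compact interval $B$, with total Fisher information $I(\lambda)$. Suppose that the variances vanish at only finitely many points. Let $\phi\in C^1(B)$ vanish at these points and at the endpoints. Then every bounded estimator $\psi$ satisfies*

$$\int_B\mathbb E_\lambda(\psi-\lambda)^2\,d\lambda\ \ge\ \frac{(\int\phi)^2}{\int(\phi^2I+\phi'^2)}.$$

*Proof.* Let $\bar\psi(\lambda)=\mathbb E_\lambda\psi$. Integration by parts between consecutive exceptional points gives

$$\int\phi=\int\phi\,\bar\psi'+\int\phi'\,(\bar\psi-\lambda). \tag{5}$$

The right side equals $\int\mathbb E_\lambda[(\psi-\lambda)(\phi\cdot\text{score}+\phi')]$. The score has mean zero and variance $I$, so Cauchy–Schwarz gives the claim. ∎

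## B The Noise Factor

The constant $1/(2\pi^2)$ comes from the following inequality, which is an equality for equally spaced points.

**Lemma 4.** *For real $t_1,\dots,t_m$, let $S(x)=\sum_{j=1}^m\sum_{k\in\mathbb Z}(x-t_j-k)^{-2}$. Then*

$$\int_0^1\frac{dx}{S(x)}\ge\frac1{2\pi^2m^2}.$$

*Proof.* Let $\Theta(x)=\frac1m\sum_j\cot\pi(x-t_j)$, so that $S=-\pi m\Theta'$. In the upper half-plane, $\operatorname{Im}\Theta<0$, and $\Theta\to-\mathrm i$ as $\operatorname{Im}x\to\infty$. Thus $1/(1+\mathrm i\Theta)$ is bounded, holomorphic and periodic there, with limit $1/2$. Its mean over a period is therefore $1/2$ on every horizontal line. Passing to the real axis and taking real parts, we find that $\chi=1/(1+\Theta^2)$ has $\int_0^1\chi=1/2$.

On each of at most $m$ arcs of $\mathbb R/\mathbb Z$, the function $\Theta$ decreases from $+\infty$ to $-\infty$. Substituting $u=\Theta(x)$, as in Boole's classical identity, gives

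$$\int_0^1\chi^2S\le\pi m^2\int_{\mathbb R}\frac{du}{(1+u^2)^2}=\frac{\pi^2m^2}2.$$

The claim follows from $(\int\chi)^2\le\int\chi^2S\cdot\int S^{-1}$. ∎

*Proof of (2).* **Lower bound.** Given $m$ crossings, add the point $0$ and form $S$ as in Lemma 4. Then $I\le JS$, and $\phi=1/S$ is admissible in Lemma 3 on $[0,1]$. Termwise differentiation gives $S''\le6S^2$. Integration by parts between the poles then gives

$$\int\phi'^2=\int\frac{S'^2}{S^4}=\frac13\int\frac{S''}{S^3}\le2\int\phi.$$

The mean squared error is thus at least $\int\phi/(J+2)$. By Lemma 4,

$$V_m\ge\frac{\sigma^2}{2\pi^2(1+4\sigma^2)(m+1)^2}\qquad\text{for all }m. \tag{6}$$

**Upper bound.** Rescale so that $\lambda$ is uniform on $[0,N]$. Fix an integer $L\ge1$ and put crossings at $-L,\dots,N+L$. Estimate $k=\lfloor\lambda\rfloor$ by Lemma 2 with $r=1$, and set $\tilde\lambda=\hat k+Y_{\hat k}$. Average the values $t+Y_t$ over $|t-\hat k|\le L$, with weights $\beta_t\propto(\tilde\lambda-t)^{-2}$. Project the result onto $[\hat k,\hat k+1]$.

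The event $\hat k\ne k$ contributes at most $2\sum_{j\ge1}(j+1)^2q^j$ to the mean squared error. This is finite, and it is $o(\sigma^2)$ as $\sigma\to0$.

On $\hat k=k$, the error is at most $\sigma|\sum_{|t-k|\le L}\beta_t(\lambda-t)\xi_t|$, with the weights evaluated at $\lambda+\sigma(\lambda-k)\xi_k$. The law of this sum depends on $\lambda$ only through $\lambda-k$, and it does not depend on $N$. Hence $c(\sigma)<\infty$. By dominated convergence,

$$\limsup_{\sigma\to0}\frac{c(\sigma)}{\sigma^2}\le\int_0^1\Big(\sum_{|t|\le L}(x-t)^{-2}\Big)^{-1}dx.$$

As $L\to\infty$, the right side tends to $\int_0^1\pi^{-2}\sin^2(\pi x)\,dx=1/(2\pi^2)$. ∎

## C One Pair of Examples

From now on we write $c=c(\sigma)$.

### C.1 Lower Bound

We first show that distant crossings are negligible at the scale $d^{-2}$.

**Lemma 5.** *Fix $\eta>0$ and let $\lambda$ be uniform on $[0,1]$. Take $m$ arbitrary crossings and at most $d$ further crossings at distance at least $\eta$ from $[0,1]$. Every estimator has mean squared error at least $V_{m+\lceil d^{0.95}\rceil}-o(d^{-2})$, uniformly in $m$ and in the crossings.*

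*Proof.* Split $[0,1]$ into $N=\lceil d^{0.9}\rceil$ equal cells. Project the estimator onto the cell containing $\lambda$. Its error does not increase and is now at most $1/N$.

Next, replace the distant observations by independent ones generated at the left endpoint of that cell. Their total Fisher information is at most $Jd/\eta^2$. Integrating the absolute score along the cell shows that their law changes by at most $\sqrt{Jd}/(\eta N)$ in total variation. The mean squared error therefore changes by $O(\sqrt d/N^3)=o(d^{-2})$.

Finally, add $\lceil\log^2d\rceil$ crossings at each interior cell boundary, and replace the true cell by its estimate from Lemma 2. The two differ with probability $o(d^{-2})$. For large $d$, the result is a randomized estimator using at most $m+d^{0.95}$ crossings. Randomization does not help under squared error, and $V_m$ is nonincreasing. ∎

**Lemma 6.** *Let $|T_d|\le d$, and suppose that $d^{-1}\sum_{t\in T_d\cap(0,1)}\delta_t\to\mu$ weakly on $[0,1]$ along some sequence of widths. If $\mu([0,1])\le\kappa$, then*

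$$\liminf d^2R(T_d)\ge cA/\kappa^2.$$

*For $\kappa>0$, equality requires $\mu=\kappa\,Beta(a,a)$.*

*Proof.* Let $B$ be an open interval with closure in $(0,1)$, and put $w_B=\frac12\inf_Bp\,\inf_BH$. Choose closed intervals $B_1,B_2$ with $B_1\subset\operatorname{int}B_2$ and $B_2\subset B$. For $\lambda\in B_1$,

$$p(\lambda)D(\lambda,\hat\lambda)\ge w_B(\lambda-\Pi_{B_1}\hat\lambda)^2.$$

At most $(\mu(B)+o(1))d$ crossings lie in $B_2$, and the others are distant from $B_1$. Apply Lemma 5, rescaled to $B_1$, and then let $B_1$ increase to $B$. The contribution of $B$ to $d^2R(T_d)$ has lower limit at least $c\,w_B|B|^3/\mu(B)^2$.

Sum over the dyadic intervals of one generation, omitting the two extreme ones, and then refine. Let $\mu'$ be the density of the absolutely continuous part of $\mu$. Lebesgue differentiation, Fatou's lemma and (3) give

$$\liminf d^2R(T_d)\ge cA\int_0^1\frac{\rho^3}{\mu'^2}.$$

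By Hölder's inequality, $1=(\int\rho)^3\le\int\rho^3\mu'^{-2}\cdot(\int\mu')^2$, and $\int\mu'\le\kappa$. Equality throughout forces $\mu'=\kappa\rho$, which leaves no mass for a singular part. ∎

### C.2 Upper Bound

**Lemma 7.** *For every $\epsilon>0$ there are disjoint closed intervals $W_1,\dots,W_M\subset(0,1)$ of equal positive length such that the following holds for all large $N$. Suppose that for each $0\le k<N$ and $b\in[M]$, the multiset $T$ contains a point $t$ with $NF(t)\in k+W_b$. Then*

$$R(T)\le\frac{cA+\epsilon}{(MN)^2}.$$

*Proof.* **The intervals.** Take $m$ large, and set $\gamma=m^{-3}$, $r=\lceil\sqrt m\rceil$ and $M=m+r$. Choose crossings $u_1,\dots,u_m$ and a continuous estimator $\psi:\mathbb R^m\to[0,1]$ with mean squared error below $V_m+\gamma$. After a small perturbation, the $u_j$ are distinct and nonzero modulo $1$. By dominated convergence, all small $\delta>0$ satisfy

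$$\int_0^1\mathbb E\sup_{\|\theta\|_\infty\le2\delta}\Big[\psi\Big(\big((x-u_j+\theta_j)(1+\sigma\xi_j)\big)_{j\le m}\Big)-x\Big]^2dx<V_m+\gamma. \tag{7}$$

Take $m$ intervals of length $\delta$ centered at the fractional parts of the $u_j$. Take $r$ more, called *markers*, inside $(0,\gamma)$. For small $\delta$, all of them can be chosen disjoint and contained in $(0,1)$.

**The estimator.** Write $NF(\lambda)=k+x$ with $k$ an integer and $x\in[0,1)$. Let $B_k$ be the corresponding interval of values of $\lambda$. Call $k$ *interior* if $\gamma N\le k\le(1-\gamma)N$.

Compute $\hat k$ from the marker crossings by Lemma 2. Its first bound applies when $x>\gamma$, and its second bound always applies. If $\hat k$ is not interior, put $\hat x=1/2$. Otherwise, for large $N$, the multiset $T$ contains distinct points $t_1,\dots,t_m$ with $|NF(t_j)-\hat k-u_j|\le\delta$. In that case put

$$\hat x=\psi\Big(\big(N\rho(F^{-1}(\hat k/N))\,Y_{t_j}\big)_{j\le m}\Big).$$

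Output $\hat\lambda=F^{-1}((\hat k+\hat x)/N)$.

**The main term.** Suppose that $k$ is interior and $\hat k=k$. The function $F$ is smooth with positive derivative on $(0,1)$. So for large $N$ the arguments of $\psi$ have the form in (7). By (3), uniformly in such $k$,

$$p(\lambda)D(\lambda,\hat\lambda)\,d\lambda=(1+o(1))\,A\,(x-\hat x)^2N^{-3}\,dx.$$

These events contribute at most $(1+o(1))A(V_m+\gamma)N^{-2}$ in total.

**The remaining terms.** Here all constants depend only on $\alpha$ and $\sigma$. Put $z_k=\min(k+1,N-k)/N$. Since $F(\lambda)\asymp\lambda^a$ near $0$, and symmetrically near $1$,

$$\mathbb P(B_k)\asymp N^{-1}z_k^{\alpha/a-1},\qquad |B_k|\asymp N^{-1}z_k^{1/a-1},\qquad H(\hat\lambda)\lesssim z_{\hat k}^{3-(\alpha+2)/a}.$$

The last bound uses $\hat x=1/2$ in the two extreme blocks. Moving $k$ by $j$ changes $z_k$ by a factor of at most $1+j$. The exponents cancel in the product $\mathbb P(B_k)|B_k|^2H$. Hence (3) gives

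$$\mathbb P(B_k)\,D(\lambda,\hat\lambda)\le C(1+|k-\hat k|)^CN^{-3}\qquad(\lambda\in B_k).$$

Combining this with Lemma 2 bounds the remaining contributions:

- each of the at most $2\gamma N+2$ non-interior blocks contributes $O(N^{-3})$;
- in each interior block, the event $x\le\gamma$ contributes $O(\gamma N^{-3})$;
- in each interior block, the event $\{x>\gamma,\ \hat k\ne k\}$ contributes $O(q^rN^{-3})$.

Thus, uniformly in $T$,

$$\limsup_{N\to\infty}(MN)^2R(T)\le M^2\big[AV_m+C(\gamma+q^r)\big].$$

The right side has lower limit $cA$ as $m\to\infty$. ∎

## D All Pairs at Once

One coordinate has only $n$ free values, yet it may produce about $n^2/4$ crossings in $(0,1)$. To attain the sharp constant, almost all of these must land in the narrow intervals of Lemma 7, with almost no repetitions. We arrange this with the following covering theorem.

**Theorem (Kahn [13]; see also [14]).** *For every integer $k$ and $\epsilon>0$ there is $\eta>0$ with the following property. Give nonnegative weights to the edges of a finite hypergraph whose edges have size at most $k$. Suppose that the edges containing any one vertex have total weight at least $1$, and that the edges containing any two distinct vertices have total weight at most $\eta$. Then the number of edges needed to cover all vertices is at most $1+\epsilon$ times the total weight.*

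Fix a law $\nu$ on $\{\pm1\}^n$ with rational probabilities, and intervals $W_1,\dots,W_M$ as in Lemma 7. Let $\mathcal P$ be the set of pairs $e=(i,j)$ with $i<j$ and $\kappa_e=\kappa_{ij}(\nu)>0$. Let $N\to\infty$ through the integers for which every $N_e=\kappa_eN$ is an integer.

A *slot* is a triple $(e,k,b)$ with $e\in\mathcal P$, $0\le k<N_e$ and $b\in[M]$. A coordinate, viewed as a vector in $\mathbb R^n$, *fills* this slot if its crossing $t$ for $e$ lies in $(0,1)$ and satisfies $N_eF(t)\in k+W_b$. A coordinate fills at most one slot for each $e$.

**Lemma 8.** *All slots can be filled by $(1+o(1))MN$ coordinates.*

*Proof.* **A random coordinate.** Draw $s\sim\nu$ and, independently, i.i.d. Gamma variables $G_1,\dots,G_n$ of shape $a$. Consider the coordinate $(s_iG_i)_{i\le n}$, and let $\partial s$ be the set of pairs with $s_i\ne s_j$.

For $e=(i,j)\in\partial s$, the crossing is $G_j/(G_i+G_j)$, which has law $Beta(a,a)$. Hence

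$$U_e=F\big(G_j/(G_i+G_j)\big)$$

is uniform on $[0,1]$. We define $U_e$ by this formula for every $e\in\mathcal P$.

**Equidistribution.** Fix $e$. We claim that, conditionally on almost every value of $U_e$, the vector $(N_{e'}U_{e'}\bmod1)_{e'\ne e}$ converges in law to the uniform distribution on the torus.

Take integers $m_{e'}$, not all zero, and put $\Phi=\sum_{e'\ne e}m_{e'}\kappa_{e'}U_{e'}$. Some index $i_0\notin e$ belongs to a pair with $m_{e'}\ne0$. Condition on all $G_i$ with $i\ne i_0$. These determine $U_e$ and are almost surely distinct.

Now $\Phi$ is real analytic in $v=\log G_{i_0}$. Its derivative is a nontrivial linear combination of the translates $\varphi(v-\log G_i)$, where $\varphi(v)\propto\cosh(v/2)^{-2a}$ is the density of $\log(G_1/G_2)$. Distinct translates of a nonzero integrable function are linearly independent, as the Fourier transform shows. So $\Phi$ is nonconstant, its critical points are isolated, and its conditional law has a density.

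By the Riemann–Lebesgue lemma, the conditional mean of $\exp(2\pi\mathrm iN\Phi)$ tends to zero. Dominated convergence and Weyl's criterion prove the claim.

**Weights.** Let $W=\bigcup_bW_b$ and $\omega=|W|$. Let $Q$ be the measure with density

$$MN\,\omega^{-|\partial s|}\prod_{e\in\partial s}\mathbf 1\{N_eU_e\bmod1\in W\}$$

with respect to the law of $(s,G)$. By the claim and the uniformity of each $U_e$, its total mass is $(1+o(1))MN$.

For a slot $v=(e,k,b)$, the mass of the coordinates filling it is

$$Q(v)=MN\int_{(k+W_b)/N_e}\zeta_{e,N}(u)\,du,$$

where

$$\zeta_{e,N}(u)=\mathbb E\Big[\mathbf 1\{e\in\partial s\}\,\omega^{-|\partial s|}\prod_{e'\in\partial s\setminus\{e\}}\mathbf 1\{N_{e'}U_{e'}\bmod1\in W\}\ \Big|\ U_e=u\Big].$$

By the claim, $\zeta_{e,N}\to\kappa_e/\omega$ boundedly almost everywhere, and hence in $L^1$. Replacing $\zeta_{e,N}$ by this limit would give $Q(v)=1$ exactly. Therefore $\sum_v|Q(v)-1|=o(N)$.

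Fix $\epsilon>0$. Restrict $Q$ to the event that $G$ lies in a compact subset of $(0,\infty)^n$. The density of $Q$ is at most $MN\omega^{-n^2}$, so this subset can be chosen independently of $N$ with a loss of mass at most $\epsilon N/n^2$. For the restricted measure,

$$\sum_v(1-Q(v))_+\le(\epsilon+o(1))N.$$

On this event, $(U_e,U_{e'})$ has a bounded density whenever $e\ne e'$. Indeed, the two log-ratios of Gamma variables have a bounded joint density, and $\varphi$ is bounded below on compact sets. So the coordinates filling any two given slots have mass $O(N\cdot N^{-2})=o(1)$.

**Rounding.** Form the hypergraph on the slots whose edges are the nonempty sets that one coordinate can fill. Its edges have size at most $n^2$, and every singleton is an edge. Give each edge the $Q$-mass of the coordinates that fill exactly that set. Add weight $(1-Q(v))_+$ to each singleton $\{v\}$.

Every slot now has weight at least $1$, the pair weights are uniformly $o(1)$, and the total weight is at most $(M+\epsilon+o(1))N$. Apply Kahn's theorem and let $\epsilon\to0$. ∎

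## E Proofs of the Main Results

### E.1 Theorems 1 and 2

The bounds (2) were proved in Section B.

**Upper bound.** Take a rational $\nu$ with $\Gamma(\nu)<\infty$, and fill all slots by Lemma 8. Lemma 7 applies to each pair $e$, with $N_e$ in place of $N$. Lemma 1(b) then gives a network of width $(1+o(1))MN$ whose loss is at most

$$(cA+2\epsilon)\,\Gamma(\nu)/(MN)^2.$$

The admissible values of $N$ form an arithmetic progression, so padding with $o(d)$ zero coordinates covers all large widths. Hence $\limsup d^2\mathcal E_d\le cA\Gamma(\nu)$. Let $\nu$ tend to a minimizer.

**Lower bound and limiting geometry.** Take any sequence of networks. Let $\nu_d$ be the empirical law of the vectors $(\operatorname{sign}g_i^l)_{i\le n}$ over $l\in[d]$. Every subsequence has a further subsequence along which $\nu_d\to\nu$ and $\mu^d_{ij}\to\mu_{ij}$ for all pairs.

A crossing in $(0,1)$ requires opposite signs, so $\mu_{ij}([0,1])\le\kappa_{ij}(\nu)$. By (4) and Lemma 6, along this subsequence,

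$$\liminf d^2\mathcal L(g,f)\ge cA\,\Gamma(\nu)\ge cA\,\Gamma.$$

This proves the limit in Theorem 1.

For an optimal sequence, all these inequalities are equalities. Thus $\nu$ is a minimizer, and Lemma 6 gives $\mu_{ij}=\kappa_{ij}^*Beta(a,a)$ whenever $y_i\ne y_j$. Since $\Sigma^d_{ij}=1-2\kappa_{ij}(\nu_d)$, the first assertion of Theorem 2 follows.

**Equal class sizes.** For a sign vector $s$, let $\beta_k$ be the fraction of class $k$ with positive sign, and let $P=\sum_k\beta_k$. Among pairs with different labels, the fraction separated by $s$ is

$$\binom K2^{-1}\sum_{k\ne k'}\beta_k(1-\beta_{k'})=\binom K2^{-1}\Big[P(K-P)-\sum_k\beta_k(1-\beta_k)\Big]. \tag{8}$$

The left side is affine in each $\beta_k$, so its maximum is $\kappa_K=\lfloor K^2/4\rfloor/\binom K2$. Jensen's inequality gives $\Gamma\ge(1-1/K)\kappa_K^{-2}$. Equality holds when a uniformly random set of $\lfloor K/2\rfloor$ classes receives the positive sign.

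So $\kappa^*_{ij}=\kappa_K$, which equals $K/(2K-2)$ for even $K$ and $(K+1)/(2K)$ for odd $K$. This gives the stated values of $\Gamma$ and of the between-class correlations.

For even $K$, every minimizing $\nu$ is supported on vectors for which the bracket in (8) equals $K^2/4$. This forces every $\beta_k\in\{0,1\}$, so $\Sigma_{ij}^d\to1$ within classes.

For odd $K$, choose one class uniformly at random and give its examples independent fair signs. Split the other classes uniformly at random into a positive half and a negative half. This law has $\kappa_{ij}=\kappa_K$ between classes and $\kappa_{ij}=1/(2K)$ for distinct examples in one class.

Use this law in the upper bound, with $\epsilon\to0$ slowly. Lemma 8 also fills the slots of same-class pairs. So in the resulting optimal sequence, each such pair has opposite signs in at least $(1/(2K)-o(1))d$ coordinates. ∎

### E.2 Theorem 3

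**Lower bounds.** By Pinsker's inequality, it suffices to treat the square loss. Fix a pair with $y_i\ne y_j$, and let $\psi$ be the output of $f$ for the class of $i$. Put $B=[1/4,3/4]$. The loss on this pair is at least a constant times

$$E=\int_B\mathbb E_\lambda(\psi-\lambda)^2\,d\lambda.$$

The vector $\Delta=g_i-g_j$ satisfies $\|\Delta\|_2^2\le4d$ and $\|\Delta\|_1\le2d$. Fix a smooth, nonzero $\phi\ge0$ that vanishes at the endpoints of $B$.

*The terms involving $\tau$.* Let $\tau>0$. The Fisher information of $\mathcal N(z,\tau^2+\sigma^2z^2)$ about $z$ is at most $3/(\tau^2+\sigma^2z^2)$. Integrating along each mixed coordinate gives

$$\int_BI\le3\min\Big\{\frac{\|\Delta\|_2^2}{\tau^2},\frac{\pi\|\Delta\|_1}{\sigma\tau}\Big\}.$$

Lemma 3 yields $E\gtrsim(\sigma\tau+\tau^2)/d$. For the remaining terms we may take $\tau=0$, by Lemma 1(a).

*The term $\sigma^2/d^2$.* Rescaling $B$ gives $E\ge V_d/8$, and (6) applies.

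*Nonnegative features.* No crossing lies in $(0,1)$, so $I\le16Jd$ on $B$. Lemma 3 gives $E\gtrsim\sigma^2/d$.

*The Lipschitz term.* Let $\Lambda<\infty$ and $\theta>0$. Call a coordinate with crossing $t_l$ *near* if $|\lambda-t_l|<\theta$, and *far* otherwise. For $\lambda$ different from all crossings, split $\bar\psi'(\lambda)$ by the chain rule into the contributions of these two sets. Bound the first by the Lipschitz condition and the second by the score:

$$|\bar\psi'(\lambda)|\le\frac{\sqrt2\,\Lambda}{\sqrt d}\Big(\sum_{\text{near}}(\Delta^l)^2\Big)^{1/2}+\Big(\mathbb E_\lambda(\psi-\lambda)^2\sum_{\text{far}}\frac J{(\lambda-t_l)^2}\Big)^{1/2}.$$

The integrals of the two sums over $B$ are at most $8\theta d$ and $2Jd/\theta$. Since $\bar\psi$ is Lipschitz, identity (5) holds for our $\phi$. Cauchy–Schwarz gives

$$1\le C\big(\Lambda\sqrt\theta+\sqrt{EJd/\theta}+\sqrt E\big).$$

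Taking $\theta=(2C\Lambda)^{-2}$ and using $J\le3/\sigma^2$ yields $E\gtrsim\sigma^2/(d\Lambda^2)$. Summing over pairs proves all the lower bounds.

**Upper bounds.** Give each class a block of $m=\lfloor d/K\rfloor$ coordinates, used to estimate the corresponding component $u\in[0,1]$ of the mixed label. At the end, project the $K$ estimates onto the simplex. The blocks are disjoint, so a Lipschitz bound for each estimate is also one for $f$.

For nonnegative features, store $m$ copies of the class indicator and average them. The mean squared error is at most $(\sigma^2+\tau^2)/m$, and the Lipschitz constant is $m^{-1/2}\le\Lambda/\sqrt d$.

For signed features, we refine the estimate on successively finer grids. Put

$$h_*=\max\{4/m,\ 576K/\Lambda^2,\ \min(1,\tau/\sigma)\}\le1.$$

Let $h=72^{-j_0}$ be the smallest number of this form, with $j_0\ge0$ an integer, that is at least $h_*$. Set $r=\lfloor mh/4\rfloor\ge mh/8$ and $h_j=72^jh$.

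For $0\le j\le j_0$ and each $t\in h_j\mathbb Z\cap[0,1]$, store $36^jr$ copies of the class indicator minus $t$. All entries lie in $[-1,1]$, and the number of coordinates is at most $\sum_j2\cdot36^jr/h_j\le4r/h\le m$.

Let $\bar Z_{j,t}$ be the average of these copies after mixing and noise. It is Gaussian with mean $u-t$ and variance $(\sigma^2(u-t)^2+\tau^2)/(36^jr)$. Let $\chi_j$ be the piecewise linear function with value $\Pi_{[-2h_j,2h_j]}\bar Z_{j,t}$ at each grid point $t$. Starting from $v_{j_0+1}=1/2$, define

$$v_j=\Pi_{[0,1]}\big(v_{j+1}+\chi_j(v_{j+1})\big),\qquad j=j_0,\dots,0,$$

and output $v_0$.

Step $j$ is $5$-Lipschitz in $v_{j+1}$ and $6^{-j}r^{-1/2}$-Lipschitz in the noisy features. Hence $v_0$ has Lipschitz constant at most $r^{-1/2}\sum_j(5/6)^j\le6/\sqrt r$. This is at most $\Lambda/\sqrt d$, because $m\ge d/(2K)$ and $h\ge576K/\Lambda^2$.

To bound the error, put $\beta^2=(4\sigma^2h^2+\tau^2)/r$. Since $\tau\le h$, we have $\beta^2\le5h^2$. Suppose that $|v_{j+1}-u|\le h_j$, which is true for $j=j_0$. The two grid points enclosing $v_{j+1}$ are then within $2h_j$ of $u$, so clipping cannot move $\bar Z_{j,t}$ away from its mean. Conditionally on the earlier steps, $|v_j-u|$ is therefore bounded by the larger absolute value of two centered Gaussians with standard deviations at most $12^j\beta$.

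Say that step $j\ge1$ *fails* if $|v_j-u|>h_{j-1}$. By Markov's inequality for sixth moments, step $j$ is the first to fail with probability $O(6^{-6j}(\beta/h)^6)$. In that event the final error is at most $h_j+2\sum_{j'\le j}h_{j'}\le4h_j$. Since $72^2/6^6=1/9$,

$$\mathbb E(v_0-u)^2\le2\beta^2+Ch^2(\beta/h)^6\sum_{j\ge1}9^{-j}\lesssim\beta^2\lesssim\frac{\sigma^2h+\tau^2/h}{m},$$

uniformly in $u$. Finally, $h_*\le h\le72h_*$ gives

$$\sigma^2h\lesssim\frac{\sigma^2}d+\frac{\sigma^2}{\Lambda^2}+\sigma\tau,\qquad \frac{\tau^2}h\le\sigma\tau+\tau^2,$$

which proves the upper bound. ∎
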